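\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclarePairedDelimiterX{\dotp}[2]{\langle}{\rangle}{#1, #2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A colorful polytope approach\\ to posynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A colorful polytope approach to posynomial systems}
\institute{}
\maketitle

\begin{abstract}
We show that a classical or tropical posynomial system can be solved in polynomial time, given a symmetric polytope each vertex of which is illuminated, up to sign, by the exponents of one equation. Such a polytope exists exactly when the tropical system has a unique solution for all coefficients. It can be found in polynomial time when its colored vertices are known up to a linear map, or when their directions belong to a given list. This strictly extends the theorem of Akian, Allamigeon, Boyet and Gaubert on pointed systems with a colorful vector, and removes the need to know that vector. We also prove their conjecture on the colorful interior.
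\end{abstract}

\section{Introduction}

Given a nonempty finite set $S\subset\R^n$ and positive numbers $(c_a)_{a\in S}$, the map $x\mapsto\sum_{a\in S}c_ax^a$, where $x^a\coloneqq x_1^{a_1}\cdots x_n^{a_n}$ and $x\in\R_{>0}^n$, is called a \emph{posynomial}. We refer to $S$ as its \emph{support} and to the vectors of $S$ as its \emph{exponents}. Replacing sums by maxima and products by sums gives the \emph{tropical posynomial} $X\mapsto\max_{a\in S}(c_a+\dotp{a}{X})$, in which the variables and the coefficients are arbitrary reals.

We fix a family $\Sbf=(S_1,\dots,S_n)$ of supports, and we think of the indices $i\in[n]\coloneqq\{1,\dots,n\}$ as colors. We consider the classical system
\begin{equation}\label{eq:classical}
\sum_{a\in S_i}c_{i,a}\,x^a=1\quad\text{for all } i\in[n]\,,
\end{equation}
and the tropical system
\begin{equation}\label{eq:tropical}
\max_{a\in S_i}\big(c_{i,a}+\dotp{a}{X}\big)=0\quad\text{for all } i\in[n]\,.
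\end{equation}

Akian, Allamigeon, Boyet and Gaubert~\cite{AABG} showed that both problems are NP-hard, and they isolated a class that reduces to convex programming. They call $\Sbf$ \emph{pointed} if all the exponents lie in an open linear halfspace, and they call a vector \emph{colorful} if it belongs to $\cone(\bigcup_jS_j)$ but to none of the cones $\cone(\bigcup_{j\neq i}S_j)$. When $\Sbf$ is pointed and a colorful vector is known, they solve~\eqref{eq:classical} by a geometric program and~\eqref{eq:tropical} by a linear program. Their model case is a one player stochastic game. Two player games have since become tractable, by an algorithm of OpenAI for fixed points of sup-norm contractions~\cite{OpenAI,Fearnley}. That algorithm applies directly when the exponents are diagonally dominant. However, a uniquely solvable system need not be diagonally dominant in any linear coordinates.

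We replace the colorful vector by a \emph{colorful polytope}. Whereas a pointed family needs more than unique solvability to have a colorful vector, a colorful polytope exists if and only if~\eqref{eq:tropical} has a unique solution for all coefficients (Sections~\ref{sec:separated} and~\ref{sec:solve}). Our main result, Theorem~\ref{thm:main}, states that given such a polytope, the tropical system is solved exactly in polynomial time, and the solution of the classical system is obtained with $q$ bits of relative accuracy in time polynomial in $q$ and in the input size. The proof lifts the system to a contraction in higher dimension, to which the algorithm of~\cite{OpenAI} is applied as a black box. In Section~\ref{sec:find}, we give two polynomial time procedures that search for the polytope. The first one succeeds on a class strictly larger than that of pointed systems with a colorful vector, and needs no input besides the system. The second one yields a hierarchy of classes, each recognized and solved in polynomial time, which exhausts the rational families having a colorful polytope. Section~\ref{sec:colint} settles the conjecture and the complexity question of~\cite{AABG}.

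Two limitations should be noted. A colorful polytope may have to be large, so we do not obtain a polynomial time algorithm for all uniquely solvable systems. Moreover, the linear program of~\cite{AABG} also handles some tropical systems that are not pointed; these may have several solutions, and we do not treat them.

\section{Unique solvability is a separation property}\label{sec:separated}

A function $\varphi\colon\R^S\to\R$ is \emph{topical} if it is order preserving and satisfies $\varphi(u+t\one)=\varphi(u)+t$ for all $t\in\R$, where $\one$ is the all-ones vector. In this case,
\begin{equation}\label{eq:topical}
\min_{a\in S}(u_a-v_a)\leq\varphi(u)-\varphi(v)\leq\max_{a\in S}(u_a-v_a)\,,
\end{equation}
so $\varphi$ is $1$-Lipschitz for the sup-norm. After setting $X=\log x$ in~\eqref{eq:classical}, both systems take the form
\begin{equation}\label{eq:general}
F_i(X)\coloneqq\varphi_i\big((\dotp{a}{X})_{a\in S_i}\big)=0\quad\text{for all } i\in[n]\,,
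\end{equation}
with the topical functions $\varphi_i(u)=\log\sum_ac_{i,a}e^{u_a}$ and $\varphi_i(u)=\max_a(c_{i,a}+u_a)$, respectively.

\begin{definition}
The family $\Sbf$ is \emph{separated} if for every nonzero $X\in\R^n$, there are $i\in[n]$ and $\varepsilon\in\{\pm1\}$ such that $\varepsilon\dotp{a}{X}>0$ for all $a\in S_i$.
\end{definition}

Equivalently, no linear hyperplane meets all the sets $\conv S_i$, that is, every choice of one vector in each of these sets gives a basis of $\R^n$. The tropical part of the next proposition is known in complementarity theory~\cite{SG}, and finer criteria for classical systems with fixed exponents are given by Deshpande and M\"uller~\cite{DM}. We include a proof of the version that we need.

\begin{proposition}\label{prop:separated}
The following assertions are equivalent:
\begin{enumerate}[(i)]
\item the family $\Sbf$ is separated;
\item the system~\eqref{eq:general} has exactly one solution, for all topical $\varphi_1,\dots,\varphi_n$;
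\item the system~\eqref{eq:tropical} has at most one solution, for all coefficients;
\item the system~\eqref{eq:classical} has at most one solution, for all coefficients and all sufficiently small perturbations of the exponents.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (i). The function $\nu(X)\coloneqq\max_{i,\varepsilon}\min_{a\in S_i}\varepsilon\dotp{a}{X}$ is continuous, positively homogeneous, and positive outside the origin. Hence $\nu(X)\geq\kappa\|X\|_\infty$ for some $\kappa>0$. By~\eqref{eq:topical}, the continuous map $F=(F_1,\dots,F_n)$ satisfies
\[
\|F(X)-F(X')\|_\infty\geq\nu(X-X')\geq\kappa\|X-X'\|_\infty\,.
\]
Thus $F$ is injective and its image is closed. The image is also open, by invariance of domain, so $F$ is a bijection of $\R^n$. This proves (ii), which implies (iii). The lower bound on $\nu$ shows that separation persists under small perturbations of the exponents, so (iv) holds too.

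Assume that (i) fails, and take $X\neq0$ such that $\min_{a\in S_i}\dotp{a}{X}\leq0\leq\max_{a\in S_i}\dotp{a}{X}$ for all $i$. With $c_{i,a}\coloneqq-\max(0,\dotp{a}{X})$, both $0$ and $X$ solve~\eqref{eq:tropical}, so (iii) fails. By slightly moving some exponents orthogonal to $X$, we can arrange that for each $i$, the numbers $\dotp{a}{X}$, $a\in S_i$, either all vanish or take both signs. Then $1$ is a convex combination of the numbers $e^{\dotp{a}{X}}$, $a\in S_i$, with positive weights $c_{i,a}$. For these coefficients, both $\one$ and $\exp X$ solve~\eqref{eq:classical}, so (iv) fails.
\qed
\end{proof}

Let $e_1,e_2,\dots$ denote the canonical basis vectors. If $S_i=\{e_i,M_i\}$, where $M_i$ is the $i$-th row of a matrix $M$, then~\eqref{eq:tropical} is a linear complementarity problem, and separation means that $M$ is a P-matrix~\cite{CPS}. No polynomial time algorithm is known for this case; see~\cite{BFGSSW} for equivalent problems, and~\cite{ENV} for bounds in terms of a condition number.

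\section{A fixed point approach to separated posynomial systems}\label{sec:solve}

By a \emph{symmetric polytope}, we mean a polytope $B\subset\R^n$ with nonempty interior such that $B=-B$. Borrowing a term from combinatorial geometry~\cite{BMS}, we say that a vector $a$ \emph{illuminates} a point $b\in B$ if $b-ta\in\interior B$ for some $t>0$. We say that a set illuminates $b$ if \emph{each} of its vectors does.

\begin{definition}
A symmetric polytope $B$ is \emph{colorful} for $\Sbf$ if for every vertex $b$ of $B$, there is a color $i$ such that $S_i$ or $-S_i$ illuminates $b$.
\end{definition}

By symmetry, $-S_i$ illuminates $b$ if and only if $S_i$ illuminates $-b$. A colorful polytope can therefore be written as $\conv\{\pm b_1,\dots,\pm b_N\}$, where each $b_k$ carries a color $i_k$ and is illuminated by $S_{i_k}$. The same color may be used many times. We shall need two other descriptions of illumination.

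\begin{lemma}\label{lem:illumination}
Let $b_1,\dots,b_N$ span $\R^n$, and let $B=\conv\{\pm b_1,\dots,\pm b_N\}$. For $a\in\R^n$ and $k\in[N]$, the following assertions are equivalent:
\begin{enumerate}[(i)]
\item $a$ illuminates $b_k$;
\item $a=\sum_l\mu_lb_l$ for some $\mu\in\R^N$ such that $\mu_k>\sum_{l\neq k}|\mu_l|$;
\item $\dotp{a}{X}>0$ for every $X\neq0$ such that $b_k$ maximizes $\dotp{\cdot}{X}$ over $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\interior B=\{\sum_l\lambda_lb_l\colon\|\lambda\|_1<1\}$. If $b_k-ta=\sum_l\lambda_lb_l$ with $t>0$ and $\|\lambda\|_1<1$, then $\mu\coloneqq(e_k-\lambda)/t$ satisfies (ii). Conversely, if $\mu$ satisfies (ii) and $0<t\leq1/\mu_k$, then $\lambda\coloneqq e_k-t\mu$ satisfies
\begin{equation}\label{eq:lambda}
b_k-ta=\sum_l\lambda_lb_l\,,\qquad\|\lambda\|_1=1-t\Big(\mu_k-\sum_{l\neq k}|\mu_l|\Big)<1\,.
\end{equation}
So (i) and (ii) are equivalent. An interior point of $B$ maximizes no nonzero linear form, hence (i) implies (iii). If (i) fails, we separate the half-line $\{b_k-ta\colon t>0\}$ from $\interior B$, and get $X\neq0$ such that $\dotp{b}{X}\leq\dotp{b_k-ta}{X}$ for all $b\in B$ and $t>0$. Letting $t$ tend to $0$ shows that $b_k$ is a maximizer, and taking $b=b_k$ gives $\dotp{a}{X}\leq0$. So (iii) fails.
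\qed
\end{proof}

The next theorem shows that nothing is lost by asking for a colorful polytope.

\begin{theorem}\label{thm:complete}
The family $\Sbf$ has a colorful polytope if and only if it is separated. When the exponents are rational, the polytope can be chosen with rational vertices.
\end{theorem}

\begin{proof}
Suppose that $B$ is colorful, and let $X\neq0$. Some vertex maximizes $\dotp{\cdot}{X}$ over $B$, and it is illuminated by some $\varepsilon S_i$. Lemma~\ref{lem:illumination} gives $\varepsilon\dotp{a}{X}>0$ for all $a\in S_i$, so $\Sbf$ is separated.

Conversely, suppose that $\Sbf$ is separated. Take a rational $\eta$ with $0<\eta<\kappa$, where $\kappa$ is as in the proof of Proposition~\ref{prop:separated}. The sets $S'_i\coloneqq\{a\pm\eta e_j\colon a\in S_i,\ j\in[n]\}$ still form a separated family. Consider the zonotope
\[
B\coloneqq\sum_{i\in[n]}\sum_{a'\in S'_i}[-a',a']\,,
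\]
which is a symmetric polytope, rational if the exponents are. A vertex $b$ of $B$ maximizes some nonzero linear form $\dotp{\cdot}{X_0}$. Choose $i$ and $\varepsilon$ such that $\varepsilon\dotp{a'}{X_0}>0$ for all $a'\in S'_i$, and write $b$ as a sum of one point of each segment. Whenever $b$ maximizes a linear form over $B$, each summand maximizes it over its own segment. Applied to $X_0$, this shows that the summand indexed by $a'\in S'_i$ is $\varepsilon a'$. Applied to any $X\neq0$ for which $b$ is a maximizer, it then gives $\varepsilon\dotp{a'}{X}\geq0$ for all $a'\in S'_i$. This means that $\varepsilon\dotp{a}{X}\geq\eta\|X\|_\infty>0$ for all $a\in S_i$. By Lemma~\ref{lem:illumination}, $\varepsilon S_i$ illuminates $b$.
\qed
\end{proof}

In all complexity statements, the data are rational and written in binary, and algorithms are deterministic. We use the following result of OpenAI~\cite{OpenAI}, in the form stated in~\cite[Theorem~10]{SP}. An exposition is given by Fearnley~\cite{Fearnley}.

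\begin{theorem}[\cite{OpenAI}]\label{thm:oracle}
Let $h,q$ be nonnegative integers, and let $f$ be a self-map of $[-1,1]^N$ that is $(1-2^{-h})$-Lipschitz for the sup-norm. Suppose that an oracle, given a dyadic point $u$ and an integer $m\geq 0$, returns a point of $[-1,1]^N\cap2^{-m}\mathbb{Z}^N$ at distance at most $2^{-m}$ from $f(u)$. Then a point at distance at most $2^{-q}$ from the fixed point of $f$ can be computed with a number of bit operations polynomial in $N+h+q$, including the lengths of the queries and of the answers, but not the work of the oracle.
\end{theorem}

After an affine rescaling, this applies to any cube with rational endpoints. We can now state our main result.

\begin{theorem}\label{thm:main}
Given a system~\eqref{eq:classical} or~\eqref{eq:tropical} and vectors $b_1,\dots,b_N$, one can check in polynomial time whether $B=\conv\{\pm b_1,\dots,\pm b_N\}$ is colorful. If it is, then the system has a unique solution, and
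\begin{enumerate}[(i)]
\item in the tropical case, this solution can be computed exactly in polynomial time;
\item in the classical case, denoting it by $x^\star$, a vector $X$ with $\|X-\log x^\star\|_\infty\leq2^{-q}$ can be computed in time polynomial in the input size and in $q$.
\end{enumerate}
\end{theorem}

The logarithm is needed in (ii), since the entries of $x^\star$ may be doubly exponential in the input size. The lifting used in the proof is modeled on the criterion of Molchanov and Pyatnitskiy~\cite{MP}, which relates polyhedral Lyapunov functions of linear differential inclusions to diagonally dominant matrices of higher order.

\begin{proof}
We check that the $b_k$ span $\R^n$, and we use linear programming to discard those that are not vertices. For every $k$, every color $i$, every sign $\varepsilon$ and every $a\in\varepsilon S_i$, condition (ii) of Lemma~\ref{lem:illumination} is tested by a linear program. This decides whether $B$ is colorful.

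Suppose that it is. By Theorem~\ref{thm:complete} and Proposition~\ref{prop:separated}, the system~\eqref{eq:general} has a unique solution $X^\star$. After changing the signs of some $b_k$, the linear programs provide colors $i_k$ and, for all $a\in S_{i_k}$, vectors $\mu^{k,a}$ of polynomial size satisfying Lemma~\ref{lem:illumination}(ii). Set
\[
t\coloneqq\min_{k,a}\,1/\mu^{k,a}_k\,,\qquad\lambda^{k,a}\coloneqq e_k-t\mu^{k,a}\,,\qquad\gamma\coloneqq\max_{k,a}\|\lambda^{k,a}\|_1\,.
\]
By~\eqref{eq:lambda}, we have $\gamma<1$. As $\gamma$ is a rational of polynomial size, $\log(1/(1-\gamma))$ is polynomially bounded. We define $T\colon\R^N\to\R^N$ by
\begin{equation}\label{eq:T}
T_k(p)\coloneqq-t\,\varphi_{i_k}\Big(\big(-\dotp{\lambda^{k,a}}{p}/t\big)_{a\in S_{i_k}}\Big)\,.
\end{equation}
From~\eqref{eq:topical}, we get
\[
|T_k(p)-T_k(p')|\leq\max_{a\in S_{i_k}}|\dotp{\lambda^{k,a}}{p-p'}|\leq\gamma\|p-p'\|_\infty\,,
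\]
so $T$ is a contraction. Let $p^\star\coloneqq(\dotp{b_l}{X^\star})_{l\in[N]}$. By~\eqref{eq:lambda}, $\dotp{\lambda^{k,a}}{p^\star}=p^\star_k-t\dotp{a}{X^\star}$. Since $\varphi_{i_k}$ commutes with the addition of constants,
\[
T_k(p^\star)=p^\star_k-tF_{i_k}(X^\star)=p^\star_k\,.
\]
Hence $p^\star$ is the unique fixed point of $T$. Note that this does not require $T$ to preserve the subspace $\{(\dotp{b_l}{X})_l\colon X\in\R^n\}$.

Each $\varphi_i$ can be evaluated at a rational point $u$ with error $2^{-m}$, in time polynomial in $m$ and in the size of the data. This is clear in the tropical case. In the classical case, we write $\varphi_i(u)=\bar u+\log\sum_ac_{i,a}e^{u_a-\bar u}$ with $\bar u\coloneqq\max_au_a$. The sum lies between $\min_ac_{i,a}$ and $\sum_ac_{i,a}$, so it suffices to compute each exponential with absolute error $2^{-m'}$ for some polynomially bounded $m'$, and those whose argument is less than $-m'$ can be replaced by $0$.

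In particular, we can compute a positive integer $R\geq\|T(0)\|_\infty/(1-\gamma)$ of polynomial size. Then $T$ maps $[-R,R]^N$ into itself, and Theorem~\ref{thm:oracle} gives $p^\star$ to any polynomial number of bits in polynomial time. We choose a basis among the $b_l$ and solve the corresponding linear equations $\dotp{b_l}{X}=p_l$, where $p$ is the approximation of $p^\star$. This loses only polynomially many bits of accuracy, which proves (ii).

In the tropical case, choose for each $i$ an exponent $a_i\in S_i$ attaining the maximum at $X^\star$. By separation, these vectors form a basis, so $X^\star$ is the solution of the nonsingular linear system $c_{i,a_i}+\dotp{a_i}{X}=0$, $i\in[n]$. Cramer's rule gives a polynomial bound on its size, independent of the choice of the $a_i$. We thus recover $X^\star$ from a sufficiently good approximation by continued fractions~\cite{GLS}.
\qed
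\end{proof}

In the tropical case, the map~\eqref{eq:T} reads $T_k(p)=\min_a(\dotp{\lambda^{k,a}}{p}-tc_{i_k,a})$. It describes a stochastic game whose states are the vertices $\pm b_k$, with values $\pm p_k$. One player picks an exponent at the states $b_k$, the other does so at the states $-b_k$, and the numbers $|\lambda^{k,a}_l|$ are the transition probabilities. Thus every separated tropical system lifts to a discounted two player game. Conversely, the equations of a discounted turn-based game have the form~\eqref{eq:tropical}, with exponents $\pi-e_i$ or $e_i-\pi$ according to the owner of state $i$, where $\pi\geq0$ and $\|\pi\|_1<1$. For these, the cross-polytope $\conv\{\pm e_1,\dots,\pm e_n\}$ is colorful.

The proof uses no convexity of the $\varphi_i$, so it extends to the positive roots of sparse polynomial systems with coefficients of both signs.

\begin{corollary}
Let $P_i$ and $Q_i$ be posynomials with supports $A_i$ and $A'_i$, for $i\in[n]$. Given a colorful polytope for the family $S_i\coloneqq\{a-a'\colon a\in A_i,\ a'\in A'_i\}$, the system $P_i(x)=Q_i(x)$, $i\in[n]$, has a unique positive solution, which can be approximated as in Theorem~\ref{thm:main}(ii).
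\end{corollary}

\begin{proof}
Let $c_a$ and $c'_{a'}$ be the coefficients of $P_i$ and $Q_i$. The function
\[
\varphi_i(u)\coloneqq\log\sum_{a\in A_i}c_a\Big(\sum_{a'\in A'_i}c'_{a'}e^{-u_{a-a'}}\Big)^{-1}
\]
is topical and gives $F_i(X)=\log(P_i/Q_i)(\exp X)$. It is evaluated by two nested computations of the kind described above, so the same proof applies.
\qed
\end{proof}

\section{Finding colorful polytopes in polynomial time}\label{sec:find}

Theorem~\ref{thm:main} takes the polytope as an input. We now show that partial information about it is enough. We first suppose that its shape and its colors are given, and we look for its position.

\begin{proposition}\label{prop:linear}
Let $b_1,\dots,b_N$ span $\R^n$, let $B=\conv\{\pm b_1,\dots,\pm b_N\}$, and let $i_1,\dots,i_N$ be colors. In polynomial time, one can find an invertible matrix $H$ such that $S_{i_k}$ illuminates $H^{-1}b_k$ in $H^{-1}B$ for all $k$, or decide that there is none.
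\end{proposition}

\begin{proof}
By Lemma~\ref{lem:illumination} and homogeneity, we have to solve
\[
Ha=\sum_l\mu^{k,a}_lb_l\,,\qquad\mu^{k,a}_k\geq1+\sum_{l\neq k}|\mu^{k,a}_l|\qquad(k\in[N],\ a\in S_{i_k})
\]
in the unknowns $H$ and $\mu^{k,a}$, with $H$ invertible. Without the last requirement, this is a linear program. For any of its solutions, $B$ is colorful for $(HS_1,\dots,HS_n)$. This family is then separated, so it spans $\R^n$, and $H$ is invertible.
\qed
\end{proof}

The case $N=n$, $b_k=e_k$, $i_k=k$ requires no input besides $\Sbf$. We say that $\Sbf$ is \emph{dominant} when the search succeeds in this case, that is, when there is a matrix $H$ such that
\begin{equation}\label{eq:dominant}
(Ha)_i>\sum_{j\neq i}|(Ha)_j|\quad\text{for all } i\in[n] \text{ and } a\in S_i\,.
\end{equation}
For the supports $\{e_i,M_i\}$, this is the hidden row diagonal dominance of $M$, which Morris recognized by linear programming~\cite{Morris}, see also~\cite{MN}. The next proposition places the class of~\cite{AABG} inside the dominant one. It is the counterpart, for colorful vectors, of the classical link between linear programming and hidden Minkowski matrices; see Pang~\cite{Pang} for the recognition of these matrices, and~\cite{MoN,Klaus} for their block version.

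\begin{proposition}\label{prop:vector}
The family $\Sbf$ is pointed and has a colorful vector if and only if there is a matrix $H$ such that, for all $i\in[n]$ and $a\in S_i$,
\begin{equation}\label{eq:Z}
(Ha)_j\leq0\quad\text{for all } j\neq i\,,\qquad\text{and}\qquad\sum_{j=1}^n(Ha)_j>0\,.
\end{equation}
Any such $H$ satisfies~\eqref{eq:dominant}, and $H^{-1}\one$ is a colorful vector.
\end{proposition}

\begin{proof}
Recall that a square matrix with nonpositive off-diagonal entries, whose row sums or whose column sums are all positive, has a nonnegative inverse.

Let $y$ be colorful, and let $z$ satisfy $\dotp{z}{a}>0$ for all exponents $a$. By Farkas' lemma, for each $i$ there is a vector $g_i$ such that $\dotp{g_i}{y}>0$ and $\dotp{g_i}{a}\leq0$ for all $a\in\bigcup_{j\neq i}S_j$. Write $y=\sum_ju_j$ with $u_j\in\cone S_j$. No $u_j$ vanishes, as $y$ is colorful. The matrix $M\coloneqq(\dotp{g_i}{u_j})_{i,j}$ has nonpositive off-diagonal entries and positive row sums, so it has a nonnegative inverse. In particular the $g_i$ form a basis, and we can write $z=\sum_iw_ig_i$. The entries $\dotp{z}{u_j}$ of $w^{T}M$ are positive, hence so are those of $w$. The matrix $H$ with rows $w_ig_i$ satisfies~\eqref{eq:Z}, since $\sum_j(Ha)_j=\dotp{z}{a}$.

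Conversely, \eqref{eq:Z} implies~\eqref{eq:dominant} and shows that $\Sbf$ is pointed. Choose $a_j\in S_j$ for each $j$. The matrix with columns $Ha_j$ has nonpositive off-diagonal entries and positive column sums. Hence $H$ is invertible and $y\coloneqq H^{-1}\one$ lies in $\cone\{a_1,\dots,a_n\}$. For each $i$, the linear form $v\mapsto(Hv)_i$ is positive at $y$ and nonpositive on $\bigcup_{j\neq i}S_j$. So $y$ is colorful.
\qed
\end{proof}

Combining Propositions~\ref{prop:linear} and~\ref{prop:vector} with Theorem~\ref{thm:main}, we obtain:

\begin{corollary}\label{cor:dominant}
Dominant systems can be recognized in polynomial time, and solved within the bounds of Theorem~\ref{thm:main} from the system alone. They include all pointed systems that have a colorful vector.
\end{corollary}

\begin{example}
The inclusion is strict for every $n\geq3$. Consider the system
\[
x_i^3\sum_{j\neq i}\big(c_{ij}x_j^2+c'_{ij}x_j^{-2}\big)=1\quad\text{for all } i\in[n]\,,
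\]
whose supports are $S_i=\{3e_i\pm2e_j\colon j\neq i\}$. It is pointed, and dominant with $H=I$. For each $i$, the cone generated by $\bigcup_{j\neq i}S_j$ contains $e_j$ and $e_i+\frac34(e_j+e_l)$ for distinct $j,l\neq i$, so it contains $\one$. A matrix satisfying~\eqref{eq:Z} would thus have $(H\one)_i\leq0$ for all $i$ and $\sum_i(H\one)_i>0$. Hence there is no colorful vector.
\end{example}

Polytopes with more than $2n$ vertices reach systems that no linear change of the variable $X$ makes diagonally dominant. A linear number of vertices is already enough for this.

\begin{proposition}\label{prop:hadamard}
For every power of two $n\geq4$, there is a family that is not dominant and has a colorful polytope with at most $6n$ vertices.
\end{proposition}

\begin{proof}
Let $W\subset\{\pm1\}^n$ consist of the rows of a Hadamard matrix and their opposites. Let $W'$ be obtained from $W$ by changing the sign of the last coordinate. Distinct vectors of $W$ differ in at least $n/2\geq2$ coordinates, so $W$ and $W'$ are disjoint, and $|\dotp{w}{w'}|\leq n-2$ for all $w\in W$ and $w'\in W'$. Set $W_i\coloneqq W$ for $i<n$ and $W_n\coloneqq W'$. With $D\coloneqq n-1/n$ and $s\coloneqq1/(n-1)$, define
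\[
S_i\coloneqq\{De_i-w\colon w\in W_i\}\,,\qquad
B\coloneqq\conv\Big(\{\pm e_1,\dots,\pm e_n\}\cup\frac{W\cup W'}{n-s}\Big)\,.
\]

We check Lemma~\ref{lem:illumination}(iii), normalizing $X$ so that the maximum of $\dotp{\cdot}{X}$ over $B$ is $1$. If $e_i$ is a maximizer, then $\dotp{a}{X}\geq D-(n-s)>0$ for all $a\in S_i$. So $S_i$ illuminates $e_i$. Now let $w\in W\cup W'$, and choose $i$ such that $w\notin W_i$. By symmetry, we may assume that $w_i=1$. If $w/(n-s)$ is a maximizer, then $\dotp{w}{X}=n-s$ and $\|X\|_\infty\leq1$, so that $\|X-w\|_1=s$. For all $w'\in W_i$, we get
\[
\dotp{De_i-w'}{X}\geq D(1-s)-(n-2+s)\geq2-\frac1n-\frac{n+1}{n-1}\geq\frac74-\frac53>0\,.
\]
So $S_i$ illuminates $w/(n-s)$, and $B$ is colorful.

Suppose that $H$ satisfies~\eqref{eq:dominant}. Since $De_i$ is the average of $S_i$, we have $H_{ii}>0$ for all $i$. Fix $i$, and let $w$ range over the $n$ vectors of $W_i$ with $w_i=1$. These satisfy $\sum_www^T=nI$, and therefore $\sum_ww=ne_i$. By~\eqref{eq:dominant}, $\dotp{w}{H(De_i-w)}>0$ for each of them. Summing over $w$ gives $DH_{ii}>\tr H$, and summing over $i$ gives $(D-n)\tr H>0$. This contradicts $D<n$.
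\qed
\end{proof}

We next search for a polytope knowing only a list of candidate directions for its vertices, in the spirit of the templates used in static analysis~\cite{SSM}. We must decide which directions carry a vertex, where this vertex lies, and what its color is. The choice of colors makes the problem nonconvex. We cast it as a nonlinear Perron--Frobenius inequality, similar to those arising in entropy games~\cite{AGGG}, and we use Theorem~\ref{thm:oracle} a second time.

\begin{theorem}\label{thm:templates}
Given $\Sbf$ and nonzero vectors $v_1,\dots,v_N$, one can find in polynomial time a colorful polytope whose vertices all lie in $\R v_1\cup\dots\cup\R v_N$, or decide that there is none.
\end{theorem}

\begin{proof}
We may assume that the $v_k$ span $\R^n$. For $r\in\R_{>0}^N$, let $B_r\coloneqq\conv\{\pm v_k/r_k\colon k\in[N]\}$, and define
\begin{align*}
\rho_{k,a}(r)&\coloneqq\min\Big\{\sum_lr_l|\lambda_l|\colon\sum_l\lambda_lv_l+ta=v_k,\ \lambda\in\R^N,\ t\geq0\Big\}\,,\\
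f_k(r)&\coloneqq\max\Big(\frac{r_k}{2}\,,\ \min_{i\in[n],\,\varepsilon=\pm1}\ \max_{a\in\varepsilon S_i}\rho_{k,a}(r)\Big)\,.
\end{align*}
The map $f$ is order preserving and positively homogeneous, and $r/2\leq f(r)\leq r$. Here and below, inequalities between vectors, strict or not, hold in every coordinate. At a rational point, $f$ is computed exactly by linear programming.

We have $\rho_{k,a}(r)<r_k$ if and only if $(v_k-ta)/r_k\in\interior B_r$ for some $t\geq0$. As the interior is open, this holds if and only if $a$ illuminates $v_k/r_k$. Hence $B_r$ is colorful whenever $f(r)<r$. Conversely, let $B$ be a colorful polytope with vertices on the given lines. Choose $r_k$ so that $v_k/r_k$ is a vertex of $B$ if $\R v_k$ contains one, and an interior point otherwise. Then $B_r=B$ and $f(r)<r$. It thus remains to solve the inequality $f(r)<r$.

Suppose that it has a solution $r$. For each $k$, fix a minimizing pair $(i,\varepsilon)$, and for each $a\in\varepsilon S_i$, fix an optimal basic solution $\lambda^{k,a}$ of the linear program defining $\rho_{k,a}(r)$, written in standard form. Since $r$ appears only in the objective, the sizes of the $\lambda^{k,a}$ are polynomially bounded, independently of $r$. The linear inequalities $r'_k\geq1+\sum_l|\lambda^{k,a}_l|r'_l$ and $r'_k\geq1$ are satisfied by a multiple of $r$, hence also by a vector $r^\circ$ of polynomial size~\cite{GLS}. We can therefore compute from the input size a polynomially bounded integer $\beta\geq1$ such that, with $\delta\coloneqq2^{-\beta}$, if $f(r)<r$ is solvable then
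\begin{equation}\label{eq:margin}
f(r^\circ)\leq(1-\delta)\,r^\circ\quad\text{for some } r^\circ\in[1,2^\beta]^N\,.
\end{equation}

Let $g\coloneqq\log\circ f\circ\exp$. Its coordinates are topical, and $g(u)\leq u$. Set $\eta\coloneqq\delta/(4\beta)$, and let $G(u)$ be the coordinatewise projection of $(1-\eta)g(u)+\frac\delta2\one$ on the cube $[0,\beta+1]^N$. Then $G$ is an order preserving $(1-\eta)$-contraction of this cube. As $g$ is $1$-Lipschitz, $G$ can be evaluated to $m$ bits in polynomial time, by applying $f$ to a rational approximation of $\exp u$. Let $u^\star$ be the fixed point of $G$. Using Theorem~\ref{thm:oracle}, we compute a rational vector $r>0$ with $\|\log r-u^\star\|_\infty\leq\delta/10$. We return $B_r$ if $f(r)<r$, and otherwise we answer that no polytope exists.

To justify this answer, assume~\eqref{eq:margin}. The vector $u^\circ\coloneqq\log r^\circ$ lies in $[0,\beta]^N$ and satisfies $g(u^\circ)\leq u^\circ-\delta\one$. As $\eta\leq1/2$, we get $G(u^\circ)\leq u^\circ$. The iterates of $G$ from $u^\circ$ then decrease to $u^\star$, so $u^\star\leq\beta\one$. In particular the upper bounds of the cube are inactive at $u^\star$, whence $u^\star\geq(1-\eta)g(u^\star)+\frac\delta2\one$. Since $g(u^\star)\leq\beta\one$, it follows that
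\[
g(u^\star)\leq u^\star-\tfrac\delta2\one+\eta\beta\one=u^\star-\tfrac\delta4\one\,.
\]
Therefore $g(\log r)\leq\log r-(\frac\delta4-\frac\delta5)\one$, and $f(r)<r$.
\qed
\end{proof}

Let us define the \emph{level} of a rational family as the least $d$ for which it has a colorful polytope whose vertices are real multiples of integer vectors of $\ell_1$-norm at most $d$. There are at most $(2n+1)^d$ such integer vectors. Theorems~\ref{thm:complete}, \ref{thm:main} and~\ref{thm:templates} thus give:

\begin{corollary}\label{cor:levels}
A rational family has a finite level if and only if it is separated. The systems of level at most $d$ can be recognized, and solved in the sense of Theorem~\ref{thm:main} from the system alone, in time polynomial in $(2n+1)^d$, in the input size and in $q$.
\end{corollary}

\section{Nonemptiness of the colorful interior of convex sets}\label{sec:colint}

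We finally return to the two questions left open in~\cite[Section~5]{AABG}. Let $n\geq2$, let $K_1,\dots,K_n$ be nonempty compact convex subsets of $\R^{n-1}$, and set
\[
\widehat K_i\coloneqq\conv\Big(\bigcup_{j\neq i}K_j\Big)\,,\qquad\overline K_i\coloneqq\bigcap_{j\neq i}\widehat K_j\,.
\]
The \emph{colorful interior} of the collection is $\conv(\bigcup_iK_i)\setminus\bigcup_i\widehat K_i$. We say that $n$ subsets of $\R^{n-1}$ are \emph{affinely separated} if every choice of one point in each of them is affinely independent. The next statement is conjectured in~\cite{AABG}, where the ``only if'' part and the case $n=3$ are proved. The missing part is a short consequence of a theorem of Klee~\cite{Klee} and Berge~\cite{Berge}: if $n\geq2$ compact convex sets have a convex union, and any $n-1$ of them have a common point, then all of them have a common point.

\begin{theorem}
The colorful interior of $(K_1,\dots,K_n)$ is nonempty if and only if the sets $\overline K_1,\dots,\overline K_n$ are affinely separated.
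\end{theorem}

\begin{proof}
Suppose that the colorful interior is empty. Then $\bigcup_i\widehat K_i$ equals $\conv(\bigcup_iK_i)$, so it is convex. For each $i$, the $n-1$ sets $\widehat K_j$, $j\neq i$, all contain $K_i$. By the theorem of Klee and Berge, some point belongs to every $\widehat K_j$. It then belongs to every $\overline K_i$, so these sets are not affinely separated. The converse is proved in~\cite[Section~5]{AABG}.
\qed
\end{proof}

The second question concerns the complexity of testing nonemptiness. It is observed in~\cite{AABG} that the conjecture implies a polynomial time test. Proposition~\ref{prop:vector} also provides a point.

\begin{corollary}
If the $K_i$ are polytopes given by their vertices, one linear program of polynomial size finds a point of their colorful interior, or shows that this set is empty.
\end{corollary}

\begin{proof}
Let $S_i$ consist of the vectors $(v,1)$, where $v$ is a vertex of $K_i$. This family is pointed, and its colorful vectors are the positive multiples of the vectors $(y,1)$ with $y$ in the colorful interior. We solve~\eqref{eq:Z}, where by homogeneity ``$>0$'' may be replaced by ``$\geq1$'', and we normalize $H^{-1}\one$.
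\qed
\end{proof}

We end with the limits of the method. Recognizing P-matrices is coNP-complete~\cite{Coxson}, whereas a colorful polytope is a certificate of separation that can be checked in polynomial time. Unless $\mathrm{NP}=\mathrm{coNP}$, there is therefore no polynomial bound on the encoding size of the smallest colorful polytope of a separated family. We do not know whether a system can be solved in time polynomial in this size when nothing about the polytope is given.

\end{document}
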